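# ON THE SEMILOCAL CONVERGENCE OF INNER–OUTER GAUSS–NEWTON METHODS WITH SLOW INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton and Gauss–Newton methods whose linearized equations are treated by finitely many steps of a stationary iteration. Known Kantorovich criteria deteriorate like a power of $1-\eta$, where $\eta$ is the contraction factor of the inner solve. We assume affine covariant center-Lipschitz and Lipschitz conditions, with constants $\gamma_0\le\gamma$, for the Jacobian and the splitting. We also assume that the inner iteration matrix at the starting point is symmetric positive semidefinite and, for the normal equations, that the range of the Jacobian is fixed. If $\beta$ bounds the first exact step, the method converges provided that
$$\beta\gamma\log\big(1+\gamma_0\sqrt L/\gamma\big)\le c,\qquad L=2+\min\{\text{rank},\ \log_2 (1-\eta)^{-1}\},$$
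where $c$ is an absolute constant. Up to the value of $c$, the dependence on $\gamma_0$, $\gamma$ and the rank is optimal. For $\gamma_0=\gamma$, the threshold for $\beta\gamma$ has the exact order $1/\log\log(1-\eta)^{-1}$ as $\eta\to1$. We also show that range invariance does not imply local convergence of the Landweber iteration in Hilbert space.

*2020 Mathematics Subject Classification.* 65H10, 65F10, 65J15, 47J06.
*Key words and phrases.* Gauss–Newton method, inner–outer iteration, center-Lipschitz condition, Levenberg–Marquardt method, Young integral.

## 1. Introduction

Let $F$ be a continuously differentiable map from an open convex set $\mathcal D\subseteq\mathbb R^i$ to $\mathbb R^j$, and let $\mathcal J=F'$. The Gauss–Newton method seeks a minimizer of $\|F(x)\|^2$ by the iteration
$$x_{n+1}=x_n-\mathcal J^+(x_n)F(x_n),\tag{1.1}$$
where $\mathcal J^+$ is the Moore–Penrose inverse. In large problems the step is replaced by the result of $m_n$ inner iterations $s\leftarrow s-P(x_n)(F(x_n)+\mathcal J(x_n)s)$, started from $s=0$. This gives the inner–outer method (IOM)
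$$x_{n+1}=x_n-(I+H_n+\dots+H_n^{m_n-1})P(x_n)F(x_n),\qquad H_n=I-P(x_n)\mathcal J(x_n).\tag{1.2}$$
A splitting $\mathcal J=B-C$ corresponds to $P=B^{-1}$. Richardson's iteration on the normal equations corresponds to a multiple of $\mathcal J^T$. With $m_n=1$, the latter is the gradient, or Landweber, method.

Let $\beta$ bound the first step of (1.1), and let $\gamma_0\le\gamma$ be the center-Lipschitz and Lipschitz constants of $\mathcal J^+(x_0)\mathcal J$. Newton's method converges if $\beta\gamma\le1/2$, whatever the condition number of $\mathcal J(x_0)$ [3]. We ask how much of this survives when an inner solve reduces the error only by a factor $\eta$ close to $1$.

The local theory goes back to Ortega and Rheinboldt [16] and Sherman [17]. Ypma [19] obtained a radius of convergence of order $1-\eta$; see [4] for least squares. The semilocal criteria of Guo [6] and of Ferreira and Svaiter [5] require $\beta\gamma=O((1-\eta)^2)$. Argyros and Hilout [1], refining Häußler's analysis [11], brought $\gamma_0$ into the estimate of the number of inner iterations. Their criterion requires $\beta\gamma_0\le(1-\eta)^2/4$.

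Results free of the condition number are known under the tangential cone condition [9], [14]. In general, the conditions above imply that condition only on a ball whose radius is divided by the condition number. Under range invariance, which is the counterpart of our conditions for ill-posed problems, the results known to us concern schemes that freeze the derivative or penalize the distance to the initial guess [2], [12].

We assume that $H_0$ is symmetric positive semidefinite, and that the relative variation of $P$ obeys the same constants $\gamma_0,\gamma$. For suitably scaled Richardson iterations on the normal equations, both assumptions are automatic when the range of $\mathcal J$ is fixed, for example for square systems. We prove the following.

(a) (IOM) converges if $\beta\gamma\log(1+\gamma_0\sqrt L/\gamma)\le c$, where $L\le2+\min\{\operatorname{rank}\mathcal J(x_0),\log_2(1-\eta)^{-1}\}$ (Theorem 2.6).

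(b) For all $\gamma_0,\gamma$ and every dimension $d$, it can fail once $\beta\gamma\log(1+\gamma_0\sqrt d/\gamma)$ exceeds another absolute constant (Theorem 3.2).

(c) For $\gamma_0=\gamma$, the factor $(1-\eta)^2$ is therefore replaced by $1/\log\log(1-\eta)^{-1}$, and this order is exact. In dimension $d$, one inner iteration suffices for every condition number if $\beta\gamma\le c/\log(1+d)$ (Corollary 4.2).

The constant $c$ is small and is not computed, so the gain over earlier criteria concerns $\eta$ close to $1$. We do not treat initial splittings that cannot be symmetrized, or normal equations in which the range of the Jacobian moves.

In place of a majorizing sequence, we bound the quadratic variation of the iterates. The argument borrows Young's method of deleting partition points [18] and the testing of quadratic variation against step functions (see [8]). Lemma 2.3 extends a path length bound for quadratic objectives due to Gupta, Balakrishnan and Ramdas [7]. The counterexample rests on the logarithmic growth of triangular truncation [13].

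## 2. Semilocal Convergence Analysis of (IOM)

Vector norms are Euclidean and matrix norms are operator norms. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 2.1.** For a finite or infinite sequence $z=(z_k)$ of vectors or matrices, put
$$V(z)=\sup_{k_0<\dots<k_q}\Big(\sum_a\|z_{k_{a+1}}-z_{k_a}\|^2\Big)^{1/2},\qquad \ell(z)=\sum_k\|z_{k+1}-z_k\|,$$
$\|z\|_\infty=\sup_k\|z_k\|$, and $\|z\|_V=\|z\|_\infty+V(z)$.

Termwise products satisfy $\|Mz\|_V\le\|M\|_V\|z\|_V$.

Fix an integer $m\ge1$ and a symmetric matrix $A$ of rank $r\ge1$ with spectrum in $[0,1]$. Let $\lambda$ be its least positive eigenvalue and $\Pi$ the orthogonal projector onto its range. Call $h\in\{1,\frac12,\frac14,\dots\}$ *occupied* if $(h/2,h]$ contains an eigenvalue of $A$. Put
$$\eta=(1-\lambda)^m,\qquad L=1+\#\{h\text{ occupied}:\ h\le1/m\}.\tag{2.1}$$
Since $1-\eta\le m\lambda$,
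$$L\le1+\min\{r,\ 1+\log_2(1-\eta)^{-1}\}.\tag{2.2}$$
For $0<\varepsilon_0\le\varepsilon\le\infty$ define
$$\omega(\varepsilon_0,\varepsilon)=\varepsilon\log(1+\varepsilon_0\sqrt L/\varepsilon),\qquad \omega(\varepsilon_0,\infty)=\varepsilon_0\sqrt L .$$
This function is homogeneous of degree one, and
$$\varepsilon_0\le\min\{\varepsilon,\varepsilon_0\sqrt L\}\le\omega(\varepsilon_0,\varepsilon)/\log2.\tag{2.3}$$

The first lemma is a borderline form of Young's inequality.

**Lemma 2.2.** *If $\|f\|_\infty\le\varepsilon_0$, $V(f)\le\varepsilon$ and $\ell(y)<\infty$, then*
$$\Big|\sum_k\langle f_k,y_{k+1}-y_k\rangle\Big|\le C\,\omega(\varepsilon_0,\varepsilon)\big(V(y)+\ell(y)/\sqrt L\big).$$

*Proof.* It suffices to treat finite sums. Cut the index range whenever the length of $y$ since the previous cut exceeds $\ell(y)/L$, and then cut also one index before each of these cuts. This gives at most $2L$ intervals. Each is a single step or carries length at most $\ell(y)/L$. On each interval, replace $f_k$ by its value at the left endpoint. The sum changes by at most
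$$\min\{4\varepsilon_0L,\ \varepsilon\sqrt{2L}\}\,\ell(y)/L\le C\omega\,\ell(y)/\sqrt L .$$

We are left with $\sum_a\langle f_{k_a},y_{k_{a+1}}-y_{k_a}\rangle$. Deleting an interior point $k_a$ changes this sum by $\langle f_{k_a}-f_{k_{a-1}},y_{k_{a+1}}-y_{k_a}\rangle$. If there are $n$ interior points, the Cauchy–Schwarz inequality shows that one of them can be deleted at a cost of at most $\min\{\varepsilon,2\varepsilon_0\sqrt n\}V(y)/n$. When all have been deleted, the remaining term is at most $\varepsilon_0V(y)$ in modulus.

The function $\min\{\varepsilon,\varepsilon_0\sqrt t\}/t$ is decreasing and is at most four times the derivative of $\varepsilon\log(1+\varepsilon_0\sqrt t/\varepsilon)$. Hence the costs for $n\le2L$ add up to at most $C\omega V(y)$. □

**Lemma 2.3.** *Let $y_{k+1}=y_k-M_kAy_k$ with $\|M_k-I\|\le1/10$ for all $k\ge0$. Put $E_k=\langle Ay_k,y_k\rangle$ and $S=\sum_kE_k$. Then $(E_k)$ is nonincreasing, and*
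$$\ell(y)\le C\big(\sqrt{LS}+\sqrt{mE_0}\big).$$

*Proof.* Write $\Delta_k=y_{k+1}-y_k$. Then $\|\Delta_k\|\le1.1\|Ay_k\|$ and
$$E_k-E_{k+1}=2\langle Ay_k,M_kAy_k\rangle-\langle A\Delta_k,\Delta_k\rangle\ge\tfrac12\|Ay_k\|^2\ge\tfrac13\|\Delta_k\|^2.\tag{2.4}$$
If $E_k=0$, then $\Delta_k=0$. Otherwise, label $k$ by the least $h\in\{1,\frac12,\dots\}$ such that the eigenvalues $\le h$ contribute at least half of $E_k$. The eigenvalues $>h/2$ then contribute more than half. So $h$ is occupied and $\|Ay_k\|^2\ge hE_k/4$. By (2.4),
$$\|\Delta_k\|\le9\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big)/\sqrt h .$$
If $k(h)$ denotes the first index with label $h$, it follows that $\ell(y)\le9\sum_h\sqrt{E_{k(h)}/h}$. The labels $h>1/m$ contribute at most $C\sqrt{mE_0}$.

Let $k=k(h)$ and $t=\lfloor1/(100h)\rfloor$. By (2.4), $\|y_{k+t}-y_k\|^2\le3tE_k\le0.03E_k/h$. Considering only the eigenvalues $\le h$, we obtain
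$$\sqrt{E_t}\ge\sqrt{E_{k+t}}\ge\sqrt{E_k/2}-\sqrt{0.03E_k}\ge\tfrac12\sqrt{E_k}.$$
Since $(E_k)$ is nonincreasing,
$$\sum_hE_{k(h)}/h\le4\sum_hE_{\lfloor1/(100h)\rfloor}/h\le800\,S .$$
Fewer than $L$ labels satisfy $h\le1/m$, and the Cauchy–Schwarz inequality gives the claim. □

We also use a perturbation lemma for powers.

**Lemma 2.4.** *If $\|M-I\|\le1/10$ and $T=I-MA$, then $\|T^k\|+k\|AT^k\|\le C$ for all $k\ge0$.*

*Proof.* By the theorem on Ritt operators [15], a bound $\|(zI-T)^{-1}\|\le3/|z-1|$ for all complex $|z|>1$ implies $\|T^k\|+k\|(I-T)T^k\|\le C$. Since $A=M^{-1}(I-T)$, it suffices to verify that bound.

Put $\zeta=z-1$. For $t\in[0,1]$ we have $|\zeta+t|\ge|z|-(1-t)>t$, and hence $|\zeta|\le2|\zeta+t|$. Thus $\|A(\zeta I+A)^{-1}\|\le1$ and $\|(\zeta I+A)^{-1}\|\le2/|\zeta|$. The bound now follows from
$$zI-T=\big(I+(M-I)A(\zeta I+A)^{-1}\big)(\zeta I+A).\qquad\square$$

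The next lemma is the main estimate.

**Lemma 2.5.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $M_0,\dots,M_N$ satisfy $\|M_n-I\|\le\varepsilon_0$ and $V(M)\le\varepsilon$, where $\omega(\varepsilon_0,\varepsilon)\le c_0$. Let*
$$w_{n+1}=(I-M_nA)^{m_n}w_n,\qquad m_n\ge m\qquad(0\le n\le N).$$
*Then*
$$\|w\|_V+\ell(w)/\sqrt L\le C_0\|w_0\|,\tag{2.5}$$
$$\|\Pi w_n\|\le C_0\|w_0\|/\sqrt{n(1-\eta)}\qquad(1\le n\le N+1).\tag{2.6}$$

*Proof.* By (2.3) we may assume $\varepsilon_0\le1/10$. Form $(\tilde M_k)_{k\ge0}$ by repeating $M_n$ exactly $m_n$ times for $n=1,\dots,N$, and continuing with $I$. Let $y_0=w_1$ and $y_{k+1}=y_k-\tilde M_kAy_k$. Then $w_1,\dots,w_{N+1}$ is a subsequence of $y$. We use the notation of Lemma 2.3. By Lemma 2.4,
$$\|y_0\|+\sqrt{mE_0}\le C\|w_0\|.\tag{2.7}$$
The numbers $S$ and $X=\|y\|_V+\ell(y)/\sqrt L$ are finite, because $\tilde M_k=I$ for large $k$.

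Put $U=I-A$ and $Z_k=I-\tilde M_k^{-1}$. Then $\|Z\|_\infty\le2\varepsilon_0$, $V(Z)\le3\varepsilon$, and
$$\Delta_k=-Ay_k+Z_k\Delta_k,\qquad y_k=U^ky_0+\sum_{l<k}U^{k-1-l}Z_l\Delta_l.\tag{2.8}$$

We estimate $V(y)$ by duality. Take $k_0<\dots<k_q$ and vectors $v_a$ with $\sum_a\|v_a\|^2=1$. Put $g_k=v_a$ for $k_a\le k<k_{a+1}$, and $g_k=0$ otherwise. Let $\bar g_k=\sum_{l\ge0}AU^lg_{k+l}$. By (2.8),
$$\sum_a\langle v_a,y_{k_{a+1}}-y_{k_a}\rangle=-\langle\bar g_0,y_0\rangle+\sum_k\langle Z_k^T(g_k-\bar g_{k+1}),\Delta_k\rangle.\tag{2.9}$$

Fix one coordinate in an orthonormal eigenbasis of $A$, and let $b^2$ be the sum of the squares of this coordinate over all $v_a$. This coordinate of $g$ is bounded by $b$ and has $V\le2b$. The same coordinate of $\bar g$ is a combination of its shifts, with nonnegative weights of sum at most $1$, so it obeys the same bounds. Summing the squares over all coordinates gives
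$$\|g\|_\infty,\ \|\bar g\|_\infty\le1,\qquad V(g),\ V(\bar g)\le2.$$
Lemma 2.2 applied to (2.9) now yields
$$V(y)\le\|y_0\|+C\omega X.\tag{2.10}$$

Next, $-2\langle y_k,\Delta_k\rangle=\|y_k\|^2-\|y_{k+1}\|^2+\|\Delta_k\|^2$. Hence (2.8) and Lemma 2.2 give
$$S=-\sum_k\langle y_k,\Delta_k\rangle+\sum_k\langle Z_k^Ty_k,\Delta_k\rangle\le\tfrac12\big(\|y_0\|^2+V(y)^2\big)+C\omega X^2.\tag{2.11}$$
By Lemma 2.3, (2.7), (2.10) and (2.11),
$$X+\sqrt S\le C\|w_0\|+C(\omega+\sqrt\omega)X.$$
For small $c_0$ we get $X+\sqrt S\le C\|w_0\|$, and (2.5) follows.

Finally, $\lambda\|\Pi w_n\|^2\le E_{(n-1)m}\le C\|w_0\|^2/(nm)$. The last inequality comes from (2.7) if $n=1$, and from $kE_k\le S$ if $n\ge2$. Since $m\lambda\ge1-\eta$, this proves (2.6). □

We come to the convergence theorem. Write $\mathcal J_0=\mathcal J(x_0)$, and let $\overline U(x,t)$ denote a closed ball.

**Theorem 2.6.** *There are absolute constants $c,C>0$ with the following property. Let $x_0\in\mathcal D$, $\mathcal J_0\ne0$, $\beta>0$ and $0<\gamma_0\le\gamma\le\infty$. Assume that*
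$$P(x)=Q(x)A\mathcal J_0^+,\qquad Q(x_0)=I,\tag{2.12}$$
*where $A$ is symmetric with spectrum in $[0,1]$ and $\ker A=\ker\mathcal J_0$. Assume that*
$$\|\mathcal J_0^+F(x_0)\|\le\beta,\qquad \overline U(x_0,C\beta)\subseteq\mathcal D,\tag{2.13}$$
*and that on this ball both $\Psi=\mathcal J_0^+\mathcal J$ and $\Psi=Q$ satisfy*
$$\|\Psi(x)-\Psi(x_0)\|\le\gamma_0\|x-x_0\|,\qquad\|\Psi(x)-\Psi(y)\|\le\gamma\|x-y\|.\tag{2.14}$$
*Let $m_n\ge m\ge1$ be arbitrary integers, define $\eta$ and $L$ by (2.1), and assume*
$$\Theta:=\beta\gamma\log\Big(1+\frac{\gamma_0}{\gamma}\sqrt L\Big)\le c.\tag{2.15}$$
*(For $\gamma=\infty$, the second condition in (2.14) is void and $\Theta=\beta\gamma_0\sqrt L$.)*

*Then (IOM) is well defined, stays in $\overline U(x_0,C\beta)$, and converges to a zero $x^\star$ of $\mathcal J_0^+F$. Moreover,*
$$\sum_n\|x_{n+1}-x_n\|\le C\beta\sqrt L,\qquad\|x_n-x^\star\|\le C\beta\,e^{-c(1-\eta)n}.\tag{2.16}$$
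*If $\mathcal J_0$ is injective, then $x^\star$ is the only zero of $\mathcal J_0^+F$ in the ball.*

*Proof.* Note that $\Pi=\mathcal J_0^+\mathcal J_0$. Put
$$G(x)=\mathcal J_0^+F(x)+(I-\Pi)(x-x_0),\qquad R=G'.$$
Then $R(x_0)=I$, $R$ satisfies (2.14), $PF=QAG$ and $P\mathcal J=QAR$.

Let $C_1=3C_0$ and take $C=2C_1$. For small $c$, (2.3) gives $\|R-I\|\le1/2$ and $\|Q-I\|\le1/2$ on the ball. In particular, on the ball,
$$\|x-x'\|\le2\|G(x)-G(x')\|.\tag{2.17}$$

Write $Y_n=G(x_n)$, $s_n=x_{n+1}-x_n$, $M_n=R(x_n)Q(x_n)$ and $\Phi_n=(I-M_nA)^{m_n}$. Each inner iteration multiplies $Y_n+R(x_n)s$ by $I-M_nA$. Therefore
$$R(x_n)s_n=(\Phi_n-I)Y_n,\qquad Y_{n+1}=\Phi_nY_n+d_n,\tag{2.18}$$
where $d_n=G(x_{n+1})-G(x_n)-R(x_n)s_n$. If $x_n$ and $x_{n+1}$ lie in the ball, then
$$\|d_n\|\le\min\{\tfrac12\gamma\|s_n\|^2,\ 4C_1\beta\gamma_0\|s_n\|\}.\tag{2.19}$$

We prove by induction on $N$ that
$$V(x_0,\dots,x_N)\le C_1\beta.\tag{2.20}$$
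Assume (2.20). Then $\|M_n-I\|\le3C_1\beta\gamma_0$ for $n\le N$, and $V(M_0,\dots,M_N)\le3C_1\beta\gamma$. If $3C_1c\le c_0$, Lemma 2.5 applies to the recursion $w_{n+1}=\Phi_nw_n$ $(n\le N)$, from any initial index.

Fix $n_0\le N$, and put
$$b=\|\Pi Y_{n_0}\|,\qquad\delta=\sum_{n_0\le n<N}\|d_n\|.$$
For $n_0\le n\le N$, the vector $Y_n$ is the sum of the constant $(I-\Pi)Y_{n_0}$, the solution of that recursion started from $\Pi Y_{n_0}$ at index $n_0$, and the solutions started from $d_k$ at index $k+1$, for $n_0\le k<n$. By (2.5) and (2.18),
$$\Big(\sum_{n=n_0}^N\|s_n\|^2\Big)^{1/2}\le2C_0(b+\delta),\qquad\sum_{n=n_0}^N\|s_n\|\le2C_0\sqrt L\,(b+\delta).\tag{2.21}$$
Also $(\sum_{n<N}\|s_n\|^2)^{1/2}\le C_1\beta$ by (2.20). Hence (2.19) and (2.3) give
$$\delta\le8C_0C_1\beta\min\{\gamma,\gamma_0\sqrt L\}(b+\delta)\le12C_0C_1\Theta\,(b+\delta).$$
For small $c$, it follows that
$$\delta\le b/(4C_0).\tag{2.22}$$

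Take $n_0=0$, so that $b=\|Y_0\|\le\beta$. By (2.21), $\|s_N\|\le C_1\beta$. Thus $x_{N+1}$ lies in the ball, and $\|d_N\|\le\beta/4$ for small $c$. The same decomposition, continued to index $N+1$, gives $V(Y_0,\dots,Y_{N+1})\le\frac32C_0\beta$. By (2.17), this is (2.20) for $N+1$.

The first estimate in (2.16) now follows from (2.21) and (2.22), so $x_n$ converges to some $x^\star$. For all $n_0$, the decomposition together with (2.5), (2.6), (2.17) and (2.22) gives
$$\|x_n-x^\star\|\le3C_0\|\Pi Y_{n_0}\|\qquad(n\ge n_0),$$
$$\|\Pi Y_n\|\le\Big(\frac{C_0}{\sqrt{(n-n_0)(1-\eta)}}+\frac14\Big)\|\Pi Y_{n_0}\|\qquad(n>n_0).$$
So the norm of $\Pi Y_n=\mathcal J_0^+F(x_n)$ is halved every $\lceil16C_0^2/(1-\eta)\rceil$ steps. This proves the second estimate in (2.16), and $\mathcal J_0^+F(x^\star)=0$. Uniqueness follows from (2.17). □

**Remark 2.7.** We have $H_0=I-A$, so $\eta$ is the norm of $H_0^m$ on $(\ker\mathcal J_0)^\perp$. No symmetry is assumed away from $x_0$.

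For comparison, Theorem 3.4 of [1] uses a parameter $\eta$ that dominates $\sup_n\|H_n\|^m$. It imposes condition (2.4) of that paper, which implies, for a certain $\alpha\in(\eta,1)$,
$$\beta\gamma_0\le(\alpha-\eta)(1-\alpha)\le(1-\eta)^2/4 .$$

**Remark 2.8.** The norm of $H_0$ alone cannot yield (2.15). Take $F(x)=-\beta+x+\gamma x^2/2$, $x_0=0$, $P=1+\eta$ and $m_n=1$, so that $H_0=-\eta$. The iteration has period two when $\beta\gamma=2(1-\eta)/(1+\eta)^2$.

## 3. Optimality of the Criterion

The counterexample rotates a group of rapidly decaying variables by an angle that depends on slow variables. As the fast variables decay, the slow ones are displaced in proportion to the area swept out. Repeating this amplifies the initial error.

We first study one such rotation. Let $k\ge800$ be even. Let $K$ be the skew-symmetric $k\times k$ matrix with $K_{ll'}=1/(\pi(l-l'))$ for $l\ne l'$. Hilbert's inequality [10] gives $\|K\|\le1$. Estimating row sums shows that $(|K_{ll'}|)$ has norm at most $\log k$.

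Let $u=k^{-1/2}(1,\dots,1)^T$ and $\sigma>0$. Let $o$ be obtained from $\sigma u$ by setting its first $k/2$ coordinates to zero. Then
$$\|o\|=\sigma/\sqrt2,\qquad\operatorname{dist}(o,\mathbb Ru)=\sigma/2.\tag{3.1}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/50]$ and to $0$ on $[1/25,\infty)$. Put $\psi(z)=\chi(\|z-o\|^2/\sigma^2)$.

**Lemma 3.1.** *There are absolute constants $\rho_0\in(0,1/50]$ and $c_2\in(0,1]$ with the following property. Let $\Lambda=\operatorname{diag}(h_1,\dots,h_k)$ with $h_{l+1}=h_l/4>0$. Let $\nu>0$ and $\rho:=\nu\sigma\log k\le\rho_0$. For Lipschitz functions $z:[0,T]\to\mathbb R^k$ and $\xi:[0,T]\to\mathbb R$, put*
$$\theta=\nu\xi\psi(z),\qquad y=e^{\theta K}z,\qquad\alpha=\langle Ky,\Lambda y\rangle.$$
*Suppose that $\xi(0)=0$ and*
$$z'=-e^{-\theta K}\Lambda y-\alpha\nu\xi\nabla\psi(z)+e_1,\qquad\xi'=-\alpha\nu\psi(z)+e_2,\tag{3.2}$$
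$$\|z(0)-\sigma u\|+\int_0^T(\|e_1\|+|e_2|)\le\rho^2\sigma .$$
*Then*
$$\|z(t)-\sigma e^{-t\Lambda}u\|\le\frac{\sigma}{30},\qquad\nu\int_0^T|\alpha|\le4\rho\sigma,\qquad\int_0^T\|z'\|\le3\sqrt k\,\sigma.\tag{3.3}$$
*If $T\ge1/h_k$, then also*
$$-\nu\int_0^T\alpha\,\psi(z)\ge c_2\rho\sigma.\tag{3.4}$$

*Proof.* On an interval $[0,t]$, put $\|v\|_*=\|v(0)\|+\int\|v'+\Lambda v\|$. Both $\sup|v_l|$ and $\int h_l|v_l|$ are at most $|v_l(0)|+\int|v_l'+h_lv_l|$. By Minkowski's inequality, the vector of these bounds has norm at most $\|v\|_*$. Estimating coordinatewise, we get
$$\sup\|v\|\le\|v\|_*,\qquad\int\|\Lambda v\|\le\sqrt k\|v\|_*,\qquad\int\langle v,\Lambda v\rangle\le\|v\|_*^2,$$
$$\int|\langle Kv,\Lambda\tilde v\rangle|\le\log k\,\|v\|_*\|\tilde v\|_*,\qquad\int\sup_{|s|\le1}|\langle e^{sK}o,\Lambda v\rangle|\le3\sigma\|v\|_*.\tag{3.5}$$
For the last inequality, expand $e^{sK}$ in its power series.

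Let $\bar y=\sigma e^{-t\Lambda}u$. Consider the largest interval $[0,t]$ on which $\|y-\bar y\|_*\le\sigma$. There $\|y\|_*\le2\sigma$, so
$$\nu\int|\alpha|\le4\rho\sigma,\qquad\int|\xi'|\le5\rho\sigma,\qquad|\theta|\le5\rho^2.$$
Since $\|\nabla\psi\|\le C/\sigma$, the function $e_3=e_1-\alpha\nu\xi\nabla\psi(z)$ satisfies $\int\|e_3\|\le C\rho^2\sigma$. Moreover,
$$|(\psi(z))'|\le C\sigma^{-2}\big(\langle y,\Lambda y\rangle+|\langle e^{\theta K}o,\Lambda y\rangle|+\sigma\|e_3\|\big).$$
By (3.5), $\int|(\psi(z))'|\le C$, and thus $\int|\theta'|\le C\rho^2$. From $y'+\Lambda y=\theta'Ky+e^{\theta K}e_3$ we conclude that
$$\|y-\bar y\|_*\le C\rho^2\sigma.\tag{3.6}$$
For small $\rho_0$, the interval is therefore all of $[0,T]$, and (3.3) follows.

For (3.4), let $\bar\alpha=\langle K\bar y,\Lambda\bar y\rangle$. Then
$$-\bar\alpha(t)=\frac{\sigma^2}{\pi k}\sum_{l<l'}\frac{h_l-h_{l'}}{l'-l}\,e^{-t(h_l+h_{l'})},$$
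and all terms are positive. Let $|l-k/2|\le k/400$ and $t\in[1/h_l,4/h_l]$. Then
$$\|\bar y(t)-o\|\le\sigma k^{-1/2}\big(\sqrt2+|l-k/2|^{1/2}\big)\le\sigma/10,$$
so $\psi(z(t))=1$ by (3.3). Keeping only the terms with first index $l$, we find that the integral of $-\bar\alpha$ over this time interval is at least $\sigma^2\log(k/4)/(6\pi k)$.

These time intervals do not overlap, so $-\int\bar\alpha\psi(z)\ge2c_2\sigma^2\log k$ for an absolute $c_2>0$. By (3.5) and (3.6), $\int|\alpha-\bar\alpha|\le C\rho^2\sigma^2\log k$. Decreasing $\rho_0$ gives (3.4). □

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\beta>0$, $0<\gamma_0\le\gamma\le\infty$ and an integer $d\ge1$ satisfy*
$$\beta\gamma\log\Big(1+\frac{\gamma_0}\gamma\sqrt d\Big)\ge C.\tag{3.7}$$
*Let $(m_n)$ be any bounded sequence of positive integers. Then there are $F\in C^1(\mathbb R^d,\mathbb R^d)$ and $x_0$ such that:*

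*(i) $\mathcal J_0$ is invertible, $\|\mathcal J_0^{-1}F(x_0)\|\le\beta$, and $\|\mathcal J\|\le1$ everywhere;*

*(ii) (2.12) and (2.14) hold on $\mathbb R^d$ with $P=\mathcal J^T$;*

*(iii) the iterates of (IOM) satisfy $\inf_n\|F(x_n)\|>0$;*

*(iv) if $m_n\equiv m$, then $1-\eta\ge(2d)^{-Cd}$.*

*If $\beta\gamma_0\le1/2$, we can also arrange that $0$ is the only zero of $F$, that $\|x_0\|=\beta$ and $\mathcal J(0)=\mathcal J_0$, and that Newton's method reaches $0$ from $x_0$ in one step.*

*Proof.* It suffices to obtain (2.14) with absolute multiples of $\gamma_0$ and $\gamma$, since we can divide both by that multiple beforehand and enlarge $C$. The case $\gamma=\infty$ follows from that of a large finite $\gamma$. We may also work in a smaller dimension and append equations $x^{(l)}=0$ that are solved at the start.

If $\beta\gamma_0\ge1/2$, take the scalar function with $F(0)=\beta$ and $F'(t)=\max\{0,1-4\gamma_0|t|\}$, and $x_0=0$. This function is bounded away from zero. From now on, $\beta\gamma_0<1/2$.

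*Step 1: the variables.* Let $\beta_p=2^{p-1}\beta$, and let $q$ be least with $\beta_{q+1}\ge1/\gamma_0$. For $p\le q$, *round* $p$ consists of $N_p$ blocks of $k_p$ coordinates each. Here $k_p$ is the least even integer $\ge\max\{800,e^{1/(\gamma\beta_p)}\}$, and
$$N_p=4\big\lceil N_*\min\{\gamma,1/\beta_p\}^2/\gamma_0^2\big\rceil,$$
with $N_*$ a sufficiently large absolute constant. Round $q+1$ is a single block with one coordinate.

For $t\ge0$ we have $e^t\min\{1,t\}^2\le(e^t-1)^2$. By convexity of $e^t-1$,
$$k_pN_p\le C\,4^{-p}(\gamma/\gamma_0)^2(e^{1/(\beta\gamma)}-1)^2.$$
So the total dimension is at most $(\gamma/\gamma_0)^2(e^{C/(\beta\gamma)}-1)^2$, which is at most $d$ by (3.7). Let $d$ now denote this total dimension. Then $d\ge N_*$ and $d\ge k_1N_1\ge1/(\beta\gamma_0)$. In particular, $\beta_{q+1}\le2d\beta$.

Number the blocks consecutively by $b$, and write $x=(x^b)$. Let $\Lambda=\operatorname{diag}(\Lambda_b)$ be diagonal with first entry $d^{-20}/\max_nm_n$. Successive entries decrease by the factor $4$ inside a block, and by the factor $d^{20}$ between blocks.

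Let $T_0=0$, and let $T_b$ be $d^{10}$ divided by the least entry of $\Lambda_b$. Thus $T_b\|\Lambda_{b+1}\|=d^{-10}$. *Stage* $b$ is the time interval $[T_{b-1},T_b]$. For the last block we put $T_b=\infty$.

Let $w_p$ be the unit vector with equal positive coordinates in round $p$ and zeros elsewhere. Put $x_0=\beta w_1$.

*Step 2: the map.* We take $F=\Lambda^{1/2}G$. In the last coordinate, $G$ is the function $g$ with $g(0)=0$ whose derivative equals $1$ up to $\beta_{q+1}/4$, equals $0$ from $\beta_{q+1}/2$ on, and is affine in between. In every other block, initially $G^b(x)=x^b$. We shall modify some of these blocks, one at a time.

Interpolate the iterates by a piecewise affine curve $x(t)$, spending time $m_n$ on step $n$. Round $p$ will have an amplitude $a_p\in[\beta_p,2\beta_p]$, with $a_1=\beta$. For its blocks put $k=k_p$ and
$$\sigma=\frac{a_p}{\sqrt{N_p}},\qquad\nu=\frac{4}{c_2\beta_p\log k},\qquad\rho=\nu\sigma\log k\in\Big[\frac4{c_2\sqrt{N_p}},\frac8{c_2\sqrt{N_p}}\Big].$$
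Then $\rho\le\rho_0$ for large $N_*$. To *twist* block $b$ of round $p$ means to set
$$G^b(x)=e^{\theta_b(x)K}x^b,$$
$$\theta_b(x)=\nu\,\langle w_{p+1},x-x(T_{b-1})\rangle\;\psi(x^b)\;\chi\big(\|x^\perp-x^\perp(T_{b-1})\|^2/\sigma^2\big),\tag{3.8}$$
where $x^\perp$ collects all the other blocks.

On the support of $\theta_b$ we have $\|x^b\|\le\sigma$, $|\theta_b|\le\nu\sigma$, $\|\theta_b'\|\le C\nu$ and $\|\theta_b''\|\le C\nu/\sigma$. So the perturbation $\Gamma_b=G^b-x^b$ satisfies
$$\|\Gamma_b'\|\le C\nu\sigma\le C\min\{\rho,\gamma_0a_p\},\qquad\|\Gamma_b''\|\le C\nu\le C\min\{\gamma,1/\beta\}.\tag{3.9}$$

In round $p$ we twist successive blocks, beginning with its block number $N_p/4+1$. We show below that each twist displaces the curve along $w_{p+1}$ by an amount in $[c_2\rho\sigma,4\rho\sigma]$. We stop as soon as these amounts add up to at least $\beta_{p+1}$, and call their sum $a_{p+1}$. Since $(N_p/2)c_2\rho\sigma\ge\beta_{p+1}$ and $4\rho\sigma\le\beta_p$, at most $N_p/2$ twists are used, and $a_{p+1}\in[\beta_{p+1},2\beta_{p+1}]$.

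*Step 3: the iterates.* Call a quantity *negligible* if it is $O(d^{-8}\beta)$. For large $N_*$, this is much smaller than every $\rho^2\sigma$, because $\rho^2\sigma\ge d^{-3/2}\beta$. We prove the following by induction on the stages.

1. The supports of the twists are disjoint, and the curve meets the support of $\theta_b$ only during stage $b$.
2. Until its own stage, a block equals its initial value plus the displacements along its $w_p$, up to a negligible error.
3. After its own stage, a block has norm at most $3d^{-10}\beta$.
4. The length of the curve is less than $d^2\beta$.

Assume these statements up to time $T_{b-1}$, and suppose that block $b$ is to be twisted. So far, $x^b$ has been at negligible distance from $\mathbb Ru$. By (3.1), this distance is at least $3\sigma/10$ on the support of $\theta_b$. Hence the twist does not change the curve on $[0,T_{b-1}]$.

To check disjointness, consider two twists and the block of the one with the larger $\sigma$. On its own support, this block is at distance at least $3\sigma/10$ from $\mathbb Ru$. On the other support, the distance is at most $\sigma/5$ plus a negligible term, by statements 2 and 3. Thus the supports are disjoint.

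Let $f=\frac12\|F\|^2$. By disjointness and (3.9), $\|G'\|\le2$ and $G'$ is $(C/\beta)$-Lipschitz. Also $\|G(x)\|\le\|x\|$. Therefore $\nabla f=G'^T\Lambda G$ is $Cd^2\|\Lambda\|$-Lipschitz on $\overline U(0,2d^2\beta)$. The steps of (IOM) are
$$x_{n+1}-x_n=-\sum_{l<m_n}\big(I-\mathcal J^T\mathcal J(x_n)\big)^l\,\nabla f(x_n),$$
and $m_n\|\Lambda\|\le d^{-20}$. As long as statement 4 holds, it follows that
$$x'=-\nabla f(x)+e,\qquad\|e\|\le d^{-12}\|x'\|,\qquad\int\|e\|\le d^{-10}\beta.\tag{3.10}$$

Follow the curve in stage $b$ for as long as statement 4 holds, each earlier block has norm less than a quarter of its $\sigma$, and $\|x^\perp-x^\perp(T_{b-1})\|<\sigma/10$. Near this part of the curve, all earlier twists vanish and the last factor in (3.8) equals $1$.

An earlier block $b'$ then solves $(x^{b'})'=-\Lambda_{b'}x^{b'}+e^{b'}$. Its norm at time $T_{b'}$ is at most $2d^{-10}\beta$, as is shown for block $b$ below. This gives statement 3 for the earlier blocks, and by (3.5) their total motion is negligible.

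The terms of $f$ that belong to later blocks have gradient of norm at most $\|\Lambda_{b+1}\|\|x\|$. Its integral over $[0,T_b]$ is negligible, which gives statement 2.

It remains to consider $\frac12\langle\Lambda_bG^b,G^b\rangle$. In the notation of Lemma 3.1, its gradient is $e^{-\theta K}\Lambda_by$ in block $b$, plus $\alpha\nabla\theta_b$. Hence $z=x^b$ and $\xi=\langle w_{p+1},x-x(T_{b-1})\rangle$ satisfy (3.2), with time counted from $T_{b-1}$. Both $z(0)-\sigma u$ and the integrated errors are negligible, so Lemma 3.1 applies.

Apart from negligible terms, $x^\perp$ moves only by $-\nu(\int\alpha\psi)\,w_{p+1}$. The length of this motion is at most $4\rho\sigma\le0.08\sigma$. The lengths in all stages so far add up to at most
$$\beta+4\sum_p\sqrt{k_pN_p}\,a_p\le17d^{3/2}\beta<d^2\beta.$$
Thus none of the conditions under which we follow the curve can fail, and these estimates hold throughout stage $b$. By (3.3) and (3.4), the displacement along $w_{p+1}$ lies in $[c_2\rho\sigma,4\rho\sigma]$.

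From time $T_{b-1}+T_b/4$ on, (3.3) gives $\|x^b\|<\sigma/4$, so the twist is inactive. At least time $T_b/4$ remains in the stage. Therefore
$$\|x^b(T_b)\|\le\sigma e^{-d^{10}/4}+d^{-10}\beta\le2d^{-10}\beta.$$
For a block that is not twisted, the same argument applies with $\theta_b=0$. This finishes the induction over the finite stages.

At the start of the final stage, the last coordinate equals $a_{q+1}\ge\beta_{q+1}$ up to a negligible error. While it exceeds $\beta_{q+1}/2$ we have $g'=0$, so only $e$ moves it. The other blocks have negligible total motion, as above. Consequently (3.10) persists, and the last coordinate exceeds $\beta_{q+1}/2$ for all time. This proves (iii).

*Step 4: the hypotheses.* Only blocks in the middle half of a round are twisted. On the support of a twist in round $p$, we therefore have $\|x-x_0\|\ge a_p/4$. For $p=1$, this is seen in the first quarter of the round, which has already decayed. For $p>1$, it is seen in the last quarter, which has not yet decayed and in which $x_0$ vanishes. The function $g'$ is $4\gamma_0$-Lipschitz. By (3.9),
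$$\|G'(x)-I\|\le C\gamma_0\|x-x_0\|,\qquad\|G'(x)-G'(y)\|\le C\gamma\|x-y\|.$$
Near $x_0$ and near $0$, the map $G$ is the identity. So (i) and (ii) hold with $\mathcal J_0=\Lambda^{1/2}$, $A=\Lambda$ and $Q=G'^T$. Statement (iv) follows from the choice of $\Lambda$. The remaining claims follow because $\|G^b(x)\|=\|x^b\|$ in all blocks but the last, and $g$ vanishes only at $0$. □

## 4. Special Cases and Applications

**Application 4.1** *(Normal equations).* Assume that $\mathcal J_0\neq0$ and
$$\operatorname{range}\mathcal J(x)\subseteq\operatorname{range}\mathcal J_0\qquad(x\in\mathcal D).\tag{4.1}$$
This is automatic if $\mathcal J_0$ is surjective. Let $P=\tau\mathcal J^T$, where $0<\tau\le\|\mathcal J_0\|^{-2}$.

With $R$ as in the proof of Theorem 2.6, we have $\mathcal J=\mathcal J_0R$. So (2.12) holds with $A=\tau\mathcal J_0^T\mathcal J_0$ and $Q=R^T$, and (2.14) needs to be checked only for $\mathcal J_0^+\mathcal J$. By (4.1), $(I-\mathcal J_0\mathcal J_0^+)F$ is constant. The limit $x^\star$ in Theorem 2.6 is therefore a global minimizer of $\|F\|$ on $\mathcal D$.

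**Corollary 4.2.** *Consider the method of Application 4.1 with $m_n\equiv m$. Consider square systems defined on the whole space, with $\mathcal J_0$ invertible and (2.14) valid everywhere. Up to absolute factors, the largest bounds that guarantee convergence to a zero are as follows.*

| Class of problems | Quantity | Exact order |
|---|---|---|
| $\gamma_0=\gamma$; inner contraction factor at most $\eta$, as $\eta\to1$; any dimension | $\beta\gamma$ | $1/\log\log(1-\eta)^{-1}$ |
| $\gamma_0=\gamma$; dimension $d$; any condition number | $\beta\gamma$ | $1/\log(1+d)$ |
| center-Lipschitz condition only; dimension $d$; any condition number | $\beta\gamma_0$ | $1/\sqrt d$ |

*Proof.* Combine (2.2), Theorem 2.6 and Theorem 3.2. In the first row, take the largest $d$ with $(2d)^{-Cd}\ge1-\eta$. Then $\log d$ is comparable to $\log\log(1-\eta)^{-1}$. □

**Application 4.3** *(Splittings and the number of inner iterations).* Let $i=j$, let $\mathcal J_0$ be invertible, and let $P=B^{-1}$, as in Application 3.3 of [1]. Then (2.12) holds with
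$$A=B(x_0)^{-1}\mathcal J_0,\qquad Q(x)=B(x)^{-1}B(x_0).$$
Suppose that $\mathcal J_0$ is symmetric positive definite and $B(x_0)-\mathcal J_0$ is symmetric positive semidefinite. Then $A$ is self-adjoint for the inner product $\langle B(x_0)\cdot,\cdot\rangle$ and has spectrum in $(0,1]$. So Theorem 2.6 applies, with all norms taken from this inner product. This covers the symmetric Gauss–Seidel and SSOR splittings, and sufficiently damped Jacobi and Richardson splittings.

Condition (2.15) can be written as
$$L\le L_*:=(\gamma/\gamma_0)^2\big(e^{c/(\beta\gamma)}-1\big)^2.$$
Suppose that $L_*\ge2$, and let $h=1-\lambda$ be the contraction factor of one inner iteration at $x_0$. By (2.1), any positive integer
$$m\ge2^{\,2-L_*}/(1-h)$$
is sufficient. If $i\le L_*-1$, then $m=1$ is sufficient for every $h<1$. The condition quoted in Remark 2.7 requires $m\ge2\sqrt{\beta\gamma_0}/(1-h)$ in every dimension.

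**Corollary 4.4** *(Levenberg–Marquardt method).* *Assume (4.1), (2.13), and (2.14) for $\mathcal J_0^+\mathcal J$. Assume (2.15) with $L$ replaced by*
$$2+\min\big\{\operatorname{rank}\mathcal J_0,\ 2\log_2(\|\mathcal J_0\|\|\mathcal J_0^+\|)\big\}.$$
*Let $\mu_n>0$ satisfy $\sum_n(1+\mu_n)^{-1}=\infty$. Then*
$$x_{n+1}=x_n-\big(\mathcal J^T\mathcal J(x_n)+\mu_nI\big)^{-1}\mathcal J^T(x_n)F(x_n)$$
*stays in $\overline U(x_0,C\beta)$ and converges to a global minimizer of $\|F\|$ on $\mathcal D$.*

*Proof.* Rescale so that $\|\mathcal J_0\|=1$, and take $\tau=1$ and $m=1$. Then (2.18) holds with
$$\Phi_n=\mu_n(\mu_nI+M_nA)^{-1}=\sum_{k\ge0}\frac{\mu_n}{(1+\mu_n)^{k+1}}(I-M_nA)^k.$$
So every solution of $w_{n+1}=\Phi_nw_n$ is a convex combination of sequences covered by Lemma 2.5; an exponent $0$ merely repeats a term. By convexity, (2.5) remains true.

The proof of (2.20) and of the first estimate in (2.16) used only (2.5). Hence the iterates stay in the ball, have finite length, and converge to some $x^\star$. If $\mathcal J^T(x^\star)F(x^\star)\ne0$, then $(1+\mu_n)\|s_n\|$ is bounded away from zero for large $n$, which contradicts the finite length. Thus $R^TAG$ vanishes at $x^\star$, and $\mathcal J_0^+F(x^\star)=0$. □

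Our last result shows that, for the Landweber iteration, range invariance cannot replace the tangential cone condition of [9].

**Corollary 4.5.** *There is a $C^1$ map $F:\ell^2\to\ell^2$ with $F(0)=0$, $\|F'\|\le1$ and $F'(0)$ injective, such that*
$$F'(x)=F'(0)R(x),\qquad R(0)=I,\qquad\|R(x)-R(y)\|\le\|x-y\|,$$
*and every neighborhood of $0$ contains a point from which $x_{n+1}=x_n-F'(x_n)^*F(x_n)$ satisfies $\inf_n\|F(x_n)\|>0$.*

*Proof.* Apply Theorem 3.2 with $\gamma_0=\gamma=1$, $m_n=1$ and $\beta=\frac12,\frac13,\dots$, each time in a sufficiently large dimension. Let $F$ be the orthogonal direct sum of these maps. The bounds on $F'$ and $R$ pass to the direct sum. An iteration started in one summand remains there, and the starting points given by Theorem 3.2 tend to $0$. □
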